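# REPRODUCIBILITY CERTIFIES THE MEAN FIELD: THE POPULATION SIZE NEEDED TO AUDIT AN EQUILIBRIUM CLAIM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mean-field equilibrium claim concerns infinitely many players, but every observable population is finite. General bounds on the difference grow exponentially with the horizon, and better bounds assume stability that the auditor of an unknown game cannot take for granted. We prove that, for smooth games, the required stability can be certified from data. Suppose two independent runs of $N$ players usually agree, over a horizon $H$, to within a small multiple of $\max\{(NH)^{-1/4},N^{-1/3}\}$. Then they also track the mean-field flow, and so does every population larger by at least a logarithmic factor. This criterion uses a single population size. It holds for unknown, time-dependent dynamics on arbitrary state spaces, without contraction or monotonicity. It also determines how many players an audit needs. Let $B/\sqrt N$ be the asymptotic size of the population's fluctuations. Up to logarithms and powers of the regularity constants, $B^4\min\{H,B^2\}$ players suffice, with $B$ unknown. As many are necessary, even if the auditor controls every player's actions and the mean-field approximation is already accurate with order $B^2$ players. We obtain the corresponding law for every $C^{1,\alpha}$ class, and an exponential lower bound for Lipschitz dynamics. As a consequence, audits designed for exact mean-field trajectories can be executed on finite populations, and their exploitability certificates yield finite-player Nash guarantees.

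Keywords: mean-field games, equilibrium auditing, finite-size criteria, propagation of chaos, unknown dynamics

## 1 INTRODUCTION

A mean-field game (MFG) solver declares a policy $\pi$ and a population flow $L$. The MF-CAPA framework (1) audits such a declaration on two axes: $\pi$ must respond well to $L$, and $L$ must be close to the flow $\Gamma(\pi)$ that $\pi$ generates. Its guiding question is which declarations can be supported by experiments that the auditor can actually perform.

One of those experiments is an idealization. The flow audit of (1) samples trajectories from the exact mean field, computed from a known model, and the paper expressly leaves unknown dynamics and finite populations outside its guarantees. When transitions depend on the population and are unknown, a rollout of $\pi$ is a run of $N$ interacting players. Its sampling noise feeds back into the dynamics. Repeating the run does not remove the resulting bias, and worst-case bounds require $N$ to be exponential in the horizon (16).

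We therefore ask: *when does a finite population prove something about the infinite one, and how large must it be?* The natural evidence is reproducibility, meaning that independent runs give nearly the same flow. This evidence can mislead. We construct smooth games in which large populations reproducibly follow one flow while the mean field follows another. Our main result is that this becomes impossible once the runs agree beyond an explicit precision, and that this precision is essentially the right one.

The answer is expressed through the *susceptibility* $B$, the factor by which the game amplifies sampling noise. The table gives the smallest population that supports a sound flow audit at fixed tolerances. It omits logarithms and powers of the smoothness and individual-memory constants of Section 3.

| Dependence of transitions on the population | Population needed |
|---|---|
| $C^{1,1}$, with $H\le B^2$ | $B^4H$ |
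| $C^{1,1}$, with $H\ge B^2$ | $B^6$ |
| $C^{1,\alpha}$, $0<\alpha\le1$ | $B^{2+2/\alpha}\min\{H,B^2\}^{1/\alpha}$ |
| Lipschitz | $\exp(\widetilde\Omega(H))$, even for polylogarithmic $B$ |

**Contributions.**

1. We prove a finite-size criterion for the mean-field limit. Small fluctuations at one population size locate the limiting flow, bound its susceptibility, and control larger populations (Theorem 4.2).
2. We prove matching lower bounds against arbitrary adaptive interventions on the players' actions. Certifying a mean-field approximation can require polynomially more players than making it accurate (Theorem 4.1).
3. We give an audit for unknown dynamics that chooses its own population size, is sound on stable and unstable games alike, and supports finite-player Nash guarantees (Proposition 4.3 and Theorem 4.4).

## 2 RELATED WORK AND BOUNDARY

**Auditing and finite-player approximation.** The two claim axes and three verdicts are those of (1). That work, like model-based MFG learning (9), draws trajectories from an exact mean field. Sequential tests for strategic deviations (8) concern the finite game being observed. Mean-field equilibria are asymptotically Nash under continuity assumptions (15). Yardim, Goldman, and He (16) quantify this for Lipschitz games and show that exponentially many players can be needed. Our lower bound borrows their idea of amplifying binomial noise. In their example the finite population visibly departs from the mean field. In ours it appears well behaved, and the auditor cannot tell whether it is.

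**Propagation of chaos.** Uniform-in-time approximation follows from contraction (7), functional inequalities (11), or stability of the limiting or linearized dynamics (2; 5). These results start from a property of a given model and deduce the behavior of its particle systems. We start from the observed behavior of one particle system and deduce a property of the unknown model. To our knowledge, neither this criterion nor the optimal auditing population has appeared before.

**Finite-size criteria and tools.** Certifying an infinite system from a finite one has precedents in Gibbs uniqueness (6) and spectral gaps (10). The scale $N^{-1/3}$ is familiar from particular critical models, such as epidemics (12). Backward expansions along the linearized flow are standard (4; 5), and Lemma A.1 adapts Datko's argument that square-summability forces decay (3). Our additional step is to bound the nonlinear error *relative to the unknown fluctuation variance*. Anti-concentration then turns the expansion into a converse.

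## 3 THE FINITE-POPULATION AUDIT CONTRACT

Fix a horizon $H\ge1$ and standard Borel state and action spaces, and write $x=(s,a)$. Players interact through the population mean of a known feature map $\phi$ into the unit ball of a separable Hilbert space $\mathbb H$. Let $\mathcal K$ be the closed convex hull of its range. On finite spaces, one-hot features allow dependence on the entire population distribution.

A game $M$ consists of an initial state law and kernels $P_t(ds'\mid x,m)$, $m\in\mathcal K$, all unknown. Rewards are recorded in the state, and the return is a known $[0,1]$-valued function of the trajectory. For the declared Markov policy $\pi$, put
$$Q_t(x,m;dx')=P_t(ds'\mid x,m)\,\pi_{t+1}(da'\mid s').$$
The mean-field flow $\Gamma_M(\pi)=(\mu_t)_{t=0}^H$ starts from the initial state–action law and satisfies
$$m_t=\mu_t\phi,\qquad \mu_{t+1}=\mu_tQ_t,\qquad\text{where }Q_t:=Q_t(\cdot,m_t;\cdot).$$
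Write $Q_{s,t}=Q_s\cdots Q_{t-1}$.

Let $\mathrm{Gap}_M(L)$ be the largest gain over $\pi$, within a declared response class, when the flow is held at $L$. For a finite family $\mathcal F$ of $[0,1]$-valued functions, let
$$d(L,L')=\max_t\max_{f\in\mathcal F}|L_tf-L'_tf|.$$
The claim $(\pi,L)$ is *valid* if $\mathrm{Gap}_M(L)\le\epsilon_1$ and $d(L,\Gamma_M(\pi))\le\epsilon_2$. It is *invalid* if either tolerance is exceeded by at least $\gamma$. In either case the game is called *separated*. The exploitability $\mathrm{Gap}_M(\Gamma_M(\pi))$ may be used as the response axis throughout. An audit returns CERTIFY, REFUTE, or ABSTAIN. It is *$\delta$-correct* if it returns the wrong decisive verdict with probability at most $\delta$ on every separated game in the class.

**Observation interface.** A *run of size $N$* starts $N$ players independently. Their transitions are conditionally independent and use $m_t^N=\mu_t^N\phi$, where $\mu_t^N$ is their empirical state–action law. The auditor sees all trajectories and may choose all actions. A run is *passive* if everyone follows $\pi$. A *frozen probe* is a single-agent trajectory against the declared flow $L$. Our lower bound allows unlimited frozen probes. Our upper bounds use them only to test $\mathrm{Gap}_M(L)$.

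**Assumption 3.1 (Regularity).** The auditor knows $\alpha\in[0,1]$ and $K,\tau\ge1$ with the following properties.

*Smoothness.* For each $(t,x,m)$ there is a linear map $D_{t,x,m}$ from $\mathbb H$ to the mean-zero functions in $L^2(P_t(\cdot\mid x,m))$. It depends measurably on its indices and has norm at most $K$. Whenever $m+u\in\mathcal K$ and $K\|u\|\le1$,
$$\frac{dP_t(\cdot\mid x,m+u)}{dP_t(\cdot\mid x,m)}=1+D_{t,x,m}u+e,\qquad \|e\|_{L^2}\le(K\|u\|)^{1+\alpha}.\tag{1}$$

*Individual memory.* There are $\lambda_j\in[0,1]$, with $\lambda_0=1$ and $\sum_{j=0}^H\lambda_j\le\tau$, such that $\mathrm{TV}(Q_{s,t}(x,\cdot),Q_{s,t}(x',\cdot))\le\lambda_{t-s}$ for all $x,x'$ and $s\le t$.

Condition (1) holds with $\alpha=1$ for softmax kernels whose logits have bounded first and second derivatives in $m$. It also holds for Gaussian kernels with such means and a fixed nondegenerate covariance.

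The memory condition always holds with $\tau=H+1$. A Doeblin constant $\varepsilon$ gives $\tau=1/\varepsilon$. This condition concerns one player in a fixed environment, and the population can be exponentially unstable even when $\tau=1$. We write $\kappa=K\tau$.

**Definition 3.2 (Susceptibility).** For $\alpha>0$ and passive runs, let
$$B=\max\Big\{1,\ \max_{t\le H}\lim_{N\to\infty}\big(N\,\mathbb E\|m_t^N-m_t\|^2\big)^{1/2}\Big\}.$$

Appendix A.5 shows that these limits exist and are finite. The auditor is given no bound on $B$ beyond what Assumption 3.1 implies. The symbols $c,C$ denote positive universal constants that may change between occurrences.

## 4 FINITE-POPULATION AUDITABILITY

For $\alpha>0$ and $b\ge1$, define
$$\Lambda(b)=\kappa^5\,b\min\{\sqrt H,b\},\qquad N_0(b)=b^2\big(C_0\Lambda(b)\big)^{2/\alpha},\tag{2}$$
where the universal constant $C_0$ is fixed in Appendix A.5. We show that $N_0(B)$ is the required population, up to logarithms and powers of $\kappa$.

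### 4.1 A LOWER BOUND ON POPULATION SIZE

**Theorem 4.1 (Indistinguishable finite populations).** *Let $\epsilon_1=\epsilon_2=\gamma=0.05$ and let $T\ge1$ be an integer. Consider either of the following cases.*

*(a) $0<\alpha\le1$, $b\ge CT$, $H\ge C\alpha^{-1}\log^2b$, and*
$$N_1=c\,b^2\Big(\frac{c\,b}{T}\min\Big\{\sqrt{\alpha H/\log b},\ b\Big\}\Big)^{2/\alpha}.$$

*(b) $\alpha=0$, $b=CT^2$, $H\ge C\log^2(2T)$, and $N_1=\exp(cH/\log(2T))$.*

*There are two finite games $M_0,M_1$ satisfying Assumption 3.1 with $K=CT$ and $\tau=1$, and a claim with $|\mathcal F|=2T$, such that:*

1. *The claim is valid in $M_0$ and invalid in $M_1$.*
2. *$M_0$ satisfies (1) with exponent $\alpha=1$, and $\mathbb E\|m_t^N-m_t\|^2\le b^2/N$ in $M_0$ for all $N$ and $t$.*
3. *Under $M_0$, any $\delta$-correct audit has probability at most $\delta+nHe^{-cT}$ of certifying within $n$ runs, all of size at most $N_1$.*

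Appendix A.2 gives the construction. The games differ only where all $T$ coordinates of a population statistic exceed a small negative threshold. The noiseless mean field stays in this region, where $M_1$ pushes it away from the declaration. A finite population almost always has some coordinate below the threshold and feels no push.

Taking $T=\lceil C\log(2nH/\delta)\rceil$ limits the certification probability to $2\delta$. Thus the number of runs affects the lower bound only logarithmically.

### 4.2 THE FINITE-SIZE CRITERION

**Theorem 4.2 (Reproducibility certifies the mean field).** *There are universal constants $p_0\in(0,1)$, $C_0$, and $C_1$ such that the following holds for passive runs under Assumption 3.1 with $\alpha>0$. Let $b\ge1$.*

*(a) Suppose that, for a single $N\ge N_0(b)$ and some deterministic sequence $(\ell_t)$ in $\mathbb H$,*
$$\mathbb P\Big\{\max_{t\le H}\|m_t^N-\ell_t\|>\frac{b}{4\sqrt N}\Big\}\le p_0.\tag{3}$$
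*Then $B\le b$ and $\max_t\|m_t-\ell_t\|\le b/\sqrt N$. In particular, $B\le b$ if (3) holds with $\ell$ replaced by an independent passive run of size $N$.*

*(b) Conversely, suppose $B\le b$. For every $p\ge4$ and $N\ge pN_0(b)$,*
$$\mathbb P\big\{\max_t\|m_t^N-m_t\|>C_1b\sqrt{p/N}\big\}\le(H+1)e^{-p},\tag{4}$$
$$\mathbb P\big\{d(\mu^N,\mu)>C\kappa b\sqrt{p/N}\big\}\le(H+1)(1+|\mathcal F|)e^{-p}.\tag{5}$$

Appendices A.3–A.5 contain the proof. Consider the first time at which the conclusion of (a) fails. Before that time the population is close enough to the mean field to be linearized. The linear term cannot concentrate more tightly than its variance allows, and the nonlinear term is smaller than it. The failure would therefore be visible in (3).

For $\alpha=1$ and fixed $\kappa$, put $r=b/(4\sqrt N)$. The condition $N\ge N_0(b)$ then reads
$$r\lesssim\max\{(NH)^{-1/4},\,N^{-1/3}\}.$$
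The second threshold is independent of the horizon, and neither depends on the dimension.

Read in reverse, (a) gives a lower bound for every game in the class. Whenever $1\le b<B$ and $N\ge N_0(b)$, two runs differ by more than $b/(4\sqrt N)$ with probability greater than $p_0$.

### 4.3 SUBSTITUTING A POPULATION FOR THE MEAN FIELD

An *ideal trajectory* follows a chosen policy against the exact flow $\Gamma_M(\pi)$. We imitate it by giving that policy to player 1 in a run where everyone else follows $\pi$.

**Proposition 4.3 (Substitution and Nash transfer).** *Let $\alpha>0$, $B\le b$, $p\ge4$, and $N\ge pN_0(b)$. For $n$ adaptively chosen policies, the joint laws of the imitated and ideal trajectories differ in total variation by at most*
$$\Delta_n=n(H+1)e^{-p}+CKb\sqrt{nHp/N}.\tag{6}$$
*Moreover, the largest unilateral gain over $\pi$ in the $N$-player game is within $2\Delta_1$ of the mean-field exploitability over history-dependent policies. This holds even if the deviator observes all other players.*

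The comparison in Appendix A.6 uses relative entropy. A deviator changes each other player's transition by $O(K^2/N^2)$ in relative entropy, so its total influence over a run is $O(K^2H/N)$. No further stability estimate is needed.

### 4.4 A SELF-CALIBRATING AUDIT

Condition (3) can be tested. The following procedure doubles the population until it holds.

**Algorithm 1** Population calibration

> **Require:** policy $\pi$, constants $\alpha,K,\tau$, risk $\delta\in(0,1/2)$
>
> For $j=1,2,\ldots$:
> 1. Set $N=2^j$ and draw $\lceil8p_0^{-2}\log(8j^2/\delta)\rceil$ independent pairs of passive runs.
> 2. For each pair, compute the distance $\max_t\|m_t^N-\widetilde m_t^N\|$.
> 3. Let $\widehat r$ be the smallest number exceeded by at most a fraction $p_0/2$ of these distances.
> 4. Set $b=\max\{1,4\widehat r\sqrt N\}$. If $N\ge N_0(b)$, return $b$.

If a budget is exhausted first, the audit abstains.

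**Theorem 4.4 (Auditing unknown dynamics).** *Suppose Assumption 3.1 holds with $\alpha>0$, and put $F_H=(C\log 2H)^{1+2/\alpha}$. Algorithm 1 terminates almost surely. With probability at least $1-\delta/2$, it returns*
$$B\le b\le CB\sqrt{\log 2H},$$
*using populations of size at most $\overline N=F_HN_0(B)$ and $O(\log\overline N\cdot\log(\delta^{-1}\log\overline N))$ runs. Each of the following guarantees, including its resource bound, holds with probability at least $1-\delta$.*

*(a) Flow axis. One further passive run estimates $d(L,\Gamma_M(\pi))$ to within $\gamma/3$. Its size is at most*
$$F_H\log(2H|\mathcal F|/\delta)\,\big(N_0(B)+\kappa^2B^2/\gamma^2\big).$$

*(b) Arbitrary audits. Suppose an audit uses at most $n\ge1$ ideal trajectories, possibly together with frozen probes, and returns the correct verdict with probability at least $0.9$ on every separated game in the class. On any such game, the correct verdict can be obtained without ideal trajectories, using $O(n\log(2/\delta))$ further runs of size at most*
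$$F_H\log(2nH)\,\big(N_0(B)+nK^2HB^2\big).$$

See Appendix A.7 for the proof. In the contract of (1), the response axis uses frozen probes and needs no population. Part (a) and Theorem 4.1(a) therefore give the matching entries of the table in Section 1.

Part (b) also covers auditors who must test deviations inside the population. For example, Hoeffding's inequality audits the flow and the exploitability over a finite response class $\mathcal R$ with
$$n=O\big(\gamma^{-2}(|\mathcal R|\log(2|\mathcal R|)+\log(2H|\mathcal F|))\big).$$
The returned $b$ makes (6) a computable error bound for all populations of size at least $pN_0(b)$.

**Limitations and conclusion.** The results are theoretical, and the constants and powers of $\kappa$ are not optimized. The dependence on $H$ is sharp when individual memory is bounded. With the default $\tau=H+1$ and $\alpha=1$, the upper bound is $B^4\,\mathrm{poly}(K,H)$. The lower bound permits arbitrary actions but not resets of the players' states.

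Smoothness of likelihood ratios cannot be replaced by smoothness of transition probabilities. Suppose susceptible players become permanently infected with probability equal to the infected fraction. Initial masses $0$ and $2^{-H}$ lead to final masses $0$ and at least $1-1/e$. Yet $n$ runs of size $N$ distinguish them with advantage at most $nN2^{-H}$.

Within the smooth class, an auditor needs neither a model nor a stability assumption. Sufficiently precise agreement between finite runs certifies the mean-field limit, and in general substantially smaller populations cannot.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system.

## A PROOFS

### A.1 CONVENTIONS AND STANDARD INEQUALITIES

Test functions are bounded, measurable, and take values in separable Hilbert spaces. Write $\operatorname{osc}f=\sup_{x,x'}\|f(x)-f(x')\|$ and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The variance is $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$, so $\operatorname{Var}f\le(\operatorname{osc}f)^2$ under any law.

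The memory condition gives $\operatorname{osc}(Q_{s,t}f)\le\lambda_{t-s}\operatorname{osc}f$. The expansion (1) also holds for $Q_t(x,m;\cdot)$, and its remainder $e$ has mean zero. For $K\|u\|\le1$, the likelihood ratio is within $2K\|u\|$ of $1$ in $L^2$. Hence
$$\|Q_t(x,m+u)f-Q_t(x,m)f\|\le2K\|u\|\operatorname{osc}f,\tag{7}$$
$$\mathrm{KL}\big(P_t(\cdot\mid x,m+u)\,\big\|\,P_t(\cdot\mid x,m)\big)\le4K^2\|u\|^2.\tag{8}$$

We use the following case of Theorem 4.1 of Pinelis (14). Let $Z$ be a sum of Hilbert-valued martingale differences, each of norm at most $\varepsilon$. Let $\langle Z\rangle$ be the sum of their conditional variances. For $p\ge2$,
$$\|Z\|_p\le C\big(\sqrt p\,\|\langle Z\rangle^{1/2}\|_p+p\varepsilon\big).\tag{9}$$
We also use the Paley–Zygmund inequality: for $X\ge0$ and $0<\vartheta<1$,
$$\mathbb P\{X\ge\vartheta\,\mathbb EX\}\ge(1-\vartheta)^2(\mathbb EX)^2/\mathbb EX^2.$$

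### A.2 INDISTINGUISHABLE FINITE POPULATIONS

*Proof of Theorem 4.1.* Take integers $k,w$ and a number $\theta\in(0,1/16]$, and put $j_*=\lceil\log_2(1/\theta)\rceil$. Assume
$$k\ge4,\quad w\ge\max\{k,256\},\quad w\theta^2\le c_*,\quad 2^kw\theta^\alpha\ge48T,\quad (j_*+1)(w+k)\le H,\tag{10}$$
where $c_*$ is a small universal constant. We choose these parameters at the end.

**The games.** A state consists of two registers of $T$ signs each. The feature is the sign vector divided by $\sqrt{2T}$, and $\mathcal F$ consists of the indicators that a given sign is $+1$. Denote the population means of the registers by $y,z\in[-1,1]^T$.

Fix a smooth, odd, nondecreasing, 1-Lipschitz function $g$ with bounded second derivative, such that $|g|\le1/3$ and $g$ is the identity on $[-1/4,1/4]$. Define
$$q(z)=\Big(\sum_i(z_i+\theta)^{-2}\Big)^{-1/2}\ \text{ if all }z_i>-\theta,\qquad q(z)=0\ \text{ otherwise},$$
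and let $h=q^{1+\alpha}/24\le1/6$.

Initially all signs are independent and fair. At each step every player redraws all signs independently, with means determined by the current $(y,z)$. The horizon ends with rounds $0,\ldots,j_*$, and any earlier steps draw fair signs. Each round has the following steps.

| Steps | New mean of $y_i$ | New mean of $z_i$ |
|---|---|---|
| $w$ accumulation steps | $g(y_i)+\iota\,h(z)$ | $g(z_i)$ |
| First amplification step | $0$ | $g(2y_i)$ |
| $k-1$ further amplification steps | $0$ | $g(2z_i)$ |

Here $\iota=1$ in rounds $1,\ldots,j_*$ of $M_1$, and $\iota=0$ otherwise. All means lie in $[-1/2,1/2]$. Transitions ignore the player's own state and action, so $\tau=1$.

There are two actions, and $\pi$ always plays $0$. The return is $1/2$ if $a_{H-1}=0$. Otherwise it is the indicator that the player's first $z$-sign at time $H$ is $+1$.

**Smoothness.** Where $q>0$, put $\omega_i=q/(z_i+\theta)$, so that $\sum_i\omega_i^2=1$. Then
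$$\partial_iq=\omega_i^3,\qquad \partial_i\partial_jq=\frac3q\big(\omega_i^3\omega_j^3-\mathbf 1_{i=j}\,\omega_i^4\big).$$
Since $q$ is continuous, it is 1-Lipschitz. For $\alpha>0$, the gradient and Hessian of $q^{1+\alpha}$ have norms at most $2q^\alpha$ and $14q^{\alpha-1}$.

Consider two points at distance $r$. If $q\le2r$ at one of them, both gradients have norm $O(r^\alpha)$. Otherwise $q\ge r$ along the segment between them, and the Hessian bound applies. Thus $\nabla h$ is $\alpha$-Hölder with a universal constant.

It follows that a feature change $u$ with $T\|u\|\le c$ changes the vector of means by a vector $\varepsilon$ with $\|\varepsilon\|\le CT\|u\|$. Its first-order Taylor remainder is at most $C(T\|u\|)^{1+\alpha}$. For $\alpha=0$ we take the linear term to be zero.

If the original sign means are $\bar s_i$, the likelihood ratio is $\prod_i(1+\varepsilon_i\chi_i)$, where $\chi_i=s_i/(1+\bar s_is_i)$. The $\chi_i$ are independent and centered, with variance at most $4/3$. By orthogonality, the terms of degree at least two have total $L^2$ norm at most $C\|\varepsilon\|^2$. This proves (1) with $K=CT$. In $M_0$ the function $h$ is absent, so the same argument works with exponent $1$.

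**The mean-field flows.** In $M_0$ all means remain zero. In $M_1$ the coordinates of $z$ share a nonnegative value. Let $z^{(j)}$ be the smaller of $1/4$ and this value at the end of round $j$.

Throughout accumulation in round $j+1$ we have $z_i\ge z^{(j)}$, and therefore
$$h(z)\ge h_j:=(z^{(j)}+\theta)\theta^\alpha/(24T).$$
Accumulation ends with $y_i\ge\min\{1/4,wh_j\}$. By (10), amplification gives
$$z^{(j+1)}\ge\min\{1/4,\,2^kwh_j\}\ge\min\{1/4,\,2(z^{(j)}+\theta)\}.$$
Consequently $z^{(j_*)}=1/4$.

Declare each $L_t$ to have action $0$ and independent signs, all fair except the first $z$-sign, which has mean $-\theta$. Since $h$ vanishes at $L$, frozen probes have the same law in both games. Action $1$ is unprofitable against $L$, so the response gap is zero. The flow residual is $\theta/2\le0.05$ in $M_0$ and at least $1/8$ in $M_1$. The exploitabilities are respectively $0$ and at least $1/8$. This proves item 1.

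**Fluctuations in $M_0$.** Fix $N$. Whatever actions are chosen, the $T$ pairs $(y_i,z_i)$ are independent processes, each symmetric under a change of sign. Each update equals its prescribed mean plus a noise $\xi$. Conditionally on the past, $\xi$ is an average of $N$ independent centered signs, with variance in $[3/(4N),1/N]$.

Since $|g(r)|\le|r|$, accumulation ends with $N\mathbb Ey_i^2\le w+1$. Amplification gives $N\mathbb Ez_i^2\le4^k(w+2)$, and the next accumulation phase adds at most $w$. Hence
$$N\,\mathbb E\|m_t^N-m_t\|^2\le2\cdot4^kw\qquad\text{for all }N,t.\tag{11}$$

We next show that, just before each accumulation step of rounds $1,\ldots,j_*$,
$$\mathbb P\{|z_i|\ge\theta\}\ge c\qquad\text{whenever }N\le\frac{4^kw}{64\theta^2}.\tag{12}$$

First suppose $N\le\theta^{-2}$. An average of $N$ fair signs is at least $N^{-1/2}$ with probability bounded below uniformly in $N$. Indeed, this probability is positive for each $N$ and has a positive limit. Conditioning on the past, reflecting if the prescribed mean is negative, and using stochastic monotonicity gives (12).

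Now suppose $N>\theta^{-2}$. Put $\nu=\sqrt{w/N}$, so that $\nu^2\le c_*$. We follow three consecutive phases, conditioning each on the earlier ones.

*Accumulation in the preceding round.* The sum of the initial value of $y_i$ and the next $w$ noises has second moment between $3\nu^2/4$ and $2\nu^2$. Its fourth moment is at most $C\nu^4$ by (9). By Paley–Zygmund, its absolute value is at least $\nu/2$ with probability at least some universal $2c'$. By Kolmogorov's inequality, the partial sums leave $[-1/4,1/4]$ with probability at most $32\nu^2\le c'$. If they stay inside, they equal $y_i$. Thus the phase ends with $|y_i|\ge\nu/2$ with probability at least $c'$.

*Amplification.* Let $\xi_1,\ldots,\xi_k$ be the noises in $z_i$. The inequalities
$$\sum_j2^{-j}|\xi_j|\le\nu/4,\qquad\max_j|\xi_j|\le1/8$$
fail with total probability at most $4/\sqrt w+64k/N\le1/2$. Let $r_0=|y_i|$, and let $r_j=|z_i|$ after $j$ amplification steps. Then $r_j\ge\min\{2r_{j-1},1/4\}-|\xi_j|$. When both inequalities hold, induction gives
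$$r_j\ge\min\Big\{\frac18,\ 2^j\Big(\frac\nu2-\sum_{l\le j}2^{-l}|\xi_l|\Big)\Big\}.$$
In particular, $r_k\ge r_*:=\min\{1/8,2^k\nu/4\}$.

*Accumulation in the current round.* By reflection, assume $z_i\ge r_*$ initially. The partial sums of the noises in $z_i$ leave $[-r_*/2,r_*/2]$ with probability at most
$$4\nu^2/r_*^2=\max\{256\nu^2,\,64\cdot4^{-k}\}\le1/2.$$
Suppose they stay inside. Since $g$ is monotone and is the identity on $[0,1/4]$, induction shows that $z_i$ is at least $r_*$ plus the current partial sum. Therefore $z_i\ge r_*/2\ge\theta$ throughout the phase, by the bound on $N$. This proves (12).

**Coupling.** By symmetry and independence, (12) gives $\mathbb P\{h(z)\ne0\}\le e^{-cT}$ at every step at which the games can differ. Run the audit with the same randomness in both games, stopping it if it requests more than $n$ runs or a size outside the range in (12). The transcripts agree except with probability $nHe^{-cT}$. Certification has probability at most $\delta$ under $M_1$, and hence at most $\delta+nHe^{-cT}$ under $M_0$.

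**Parameters.** In case (a), take
$$w=\lfloor c''\min\{\alpha H/\log b,\ b^2\}\rfloor$$
with $c''$ a small universal constant. Let $k$ be the largest integer with $2\cdot4^kw\le b^2$, and set $\theta=(48T/(2^kw))^{1/\alpha}$.

A small $c''$ ensures $k\ge4$. Large constants in the hypotheses ensure $w\ge\max\{k,256\}$. Since $2^k\sqrt w>b/\sqrt8$, they also ensure
$$\theta\le\theta^\alpha\le\frac{48\sqrt8\,T}{b\sqrt w}\le\sqrt{c_*/w}.$$
Finally, $j_*\le1+2\alpha^{-1}\log_2b$, so $(j_*+1)(w+k)\le H$ when $c''$ is small. Thus (10) holds. Equation (11) gives item 2, and the range in (12) contains every $N\le N_1$.

In case (b), take $k=4+\lceil\log_2T\rceil$, $w=256+k$, $j_*=\lfloor H/(w+k)\rfloor-1$, and $\theta=2^{-j_*}$. The lower bound on $H$ gives (10). The right side of (11) is at most $b^2$, and the range in (12) contains every $N\le4^{j_*}$. □

### A.3 THE LINEARIZED FLOW

From now on $\alpha>0$. For a test function $f$, define the operator
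$$G_s[f](x)\,u=\int(D_{s,x,m_s}u)(x')\,f(x')\,Q_s(x,dx').$$
Since $Du$ is centered, we may replace $f$ by $f-Q_sf(x)$ in this integral. Integration against that centered function is a Hilbert–Schmidt operator on $L^2$, whose squared norm is the variance of $f$. Thus
$$\|G_s[f](x)\|_{\mathrm{HS}}\le K\big(\operatorname{Var}_{Q_s(x,\cdot)}f\big)^{1/2}\le K\operatorname{osc}f.\tag{13}$$
Set
$$A_s[f]=\mu_sG_s[f],\qquad U_sf=Q_sf+A_s[f]\,\phi.$$
The map $U_s$ is linear and commutes with applying a fixed bounded operator to the values of $f$.

For a terminal pair $(t,f)$, let $\psi_s=U_s\cdots U_{t-1}f$ for $s\le t$, with $\psi_t=f$. Define
$$o_s=\operatorname{osc}\psi_s,\qquad v_0=\operatorname{Var}_{\mu_0}\psi_0,\qquad v_{s+1}=\int\operatorname{Var}_{Q_s(x,\cdot)}(\psi_{s+1})\,\mu_s(dx),$$
and put $V_t(f)=(\sum_{s\le t}v_s)^{1/2}$. Finally, let
$$B_t=V_t(\phi),\qquad b_t=\max\{1,B_0,\ldots,B_t\},\qquad b_{-1}=1.$$
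All these quantities are finite. We show in Appendix A.5 that $b_H=B$.

**Lemma A.1 (Variance controls response).** *For the terminal pair $(t,\phi)$,*
$$\Big(\sum_{s\le t}o_s^2\Big)^{1/2}\le6\kappa b_t,\qquad \sum_{s\le t}o_s\le C\kappa^3\,b_t\min\{\sqrt H,b_{t-1}\}.$$

*Proof.* First take a general terminal pair $(t,f)$. Unrolling the recursion gives
$$\psi_s=Q_{s,t}f+\sum_{j=s}^{t-1}A_j[\psi_{j+1}]\,Q_{s,j}\phi.$$
By (13) and Jensen's inequality, $\|A_j[\psi_{j+1}]\|\le K\sqrt{v_{j+1}}$. Therefore
$$o_s\le\lambda_{t-s}\operatorname{osc}f+2K\sum_{j=s}^{t-1}\lambda_{j-s}\sqrt{v_{j+1}}.$$
Young's convolution inequality yields
$$\Big(\sum_so_s^2\Big)^{1/2}\le2\kappa\big(\operatorname{osc}f+V_t(f)\big).\tag{14}$$
Taking $f=\phi$ proves the first assertion.

Telescoping the difference between the products of the $U_j$ and of the $Q_j$ gives a second identity:
$$\psi_s=Q_{s,t}f+\sum_{j=s}^{t-1}A_j[Q_{j+1,t}f]\;U_s\cdots U_{j-1}\phi.$$
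The expression $(\sum_sv_s)^{1/2}$ is a seminorm of the sequence $(\psi_s)$. The first term above has seminorm at most $\tau\operatorname{osc}f$. The $j$th summand is the sequence for the pair $(j,\phi)$, extended by zero after time $j$ and multiplied by an operator of norm at most $K\lambda_{t-j-1}\operatorname{osc}f$. Hence $V_t(f)\le2\kappa b_{t-1}\operatorname{osc}f$. Substituting in (14),
$$\Big(\sum_so_s^2\Big)^{1/2}\le6\kappa^2b_{t-1}\operatorname{osc}f.\tag{15}$$

Return to the pair $(t,\phi)$. Put $W_s=\sum_{j\le s}o_j^2$ and $W_{-1}=0$. Applying (15) to the pair $(s,\psi_s)$ gives $\sqrt{W_s}\le6\kappa^2b_{t-1}o_s$. When $o_s>0$, it follows that
$$o_s=\frac{W_s-W_{s-1}}{o_s}\le12\kappa^2b_{t-1}\big(\sqrt{W_s}-\sqrt{W_{s-1}}\big).$$
Summing gives $\sum_so_s\le72\kappa^3b_tb_{t-1}$. Cauchy–Schwarz gives the alternative bound $6\kappa b_t\sqrt{H+1}$. □

The second bound is linear in $b_t$. This matters below, where $b_{t-1}$ will be controlled but $b_t$ will not.

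### A.4 THE STOPPED POPULATION

Fix a radius $\rho>0$. Write $\eta_t=\mu_t^N-\mu_t$ and $u_t=\eta_t\phi$. Let $\sigma$ be the first time at which $\|u_t\|>\rho$, with $\sigma=\infty$ if there is none.

In the *stopped population*, the transition from time $t$ uses the feature $m_t+\bar u_t$, where $\bar u_t=u_t\mathbf 1\{t<\sigma\}$. It can be coupled to coincide with a passive run up to and including time $\sigma$.

**Lemma A.2 (Expansion with relative error).** *Let $p\ge4$ and $\sqrt{p/N}\le\rho\le\kappa^{-3}$. In the stopped population, every test function satisfies*
$$\|\eta_tf\|_p\le C\kappa\rho\operatorname{osc}f.\tag{16}$$
*For each $t$ there are random vectors $Z_t,E_t$, with $\mathbb EZ_t=0$ and $u_t=Z_t+E_t$ on $\{\sigma\ge t\}$, such that*
$$\big|N\,\mathbb E\|Z_t\|^2-B_t^2\big|\le C\kappa^3\rho\,b_t^2,\qquad \|Z_t\|_p\le Cb_t\sqrt{p/N},\tag{17}$$
$$\|E_t\|_p\le C\kappa^5\,b_t\min\{\sqrt H,b_{t-1}\}\,\rho^{1+\alpha}.\tag{18}$$

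*Proof.* Put $f_s=Q_{s,t}f$ and telescope $\eta_sf_s$ from $0$ to $t$. This writes $\eta_tf$ as a martingale, including the initial sampling error, plus the drift
$$\sum_{s<t}\mu_s^N\big(Q_s(\cdot,m_s+\bar u_s)-Q_s\big)f_{s+1}.$$
By (7), the drift has norm at most $2\kappa\rho\operatorname{osc}f$.

Reveal the players one at a time within each step. The martingale differences at time $s$ have norm at most $\lambda_{t-s}\operatorname{osc}f/N$. Their conditional variances sum to at most $\tau(\operatorname{osc}f)^2/N$. Inequality (9) now proves (16).

Next use the sequence $\psi_s$ for the pair $(t,\phi)$. Abbreviate $G_s=G_s[\psi_{s+1}]$ and $A_s=\mu_sG_s$. Define
$$\xi_0=\eta_0\psi_0,\qquad \xi_{s+1}=\mu_{s+1}^N\psi_{s+1}-\mu_s^NQ_s(\cdot,m_s+\bar u_s)\psi_{s+1}.$$
The expansion (1) gives
$$\eta_{s+1}\psi_{s+1}=\xi_{s+1}+\eta_sQ_s\psi_{s+1}+A_s\bar u_s+(\eta_sG_s)\bar u_s+R_s,$$
where $\|R_s\|\le(K\rho)^{1+\alpha}o_{s+1}$. For $s<\sigma$ we have $A_s\bar u_s=\eta_s(A_s\phi)$, so the second and third terms sum to $\eta_s\psi_s$. Thus $u_t=Z_t+E_t$ on $\{\sigma\ge t\}$, where
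$$Z_t=\sum_{s\le t}\xi_s,\qquad E_t=\sum_{s<t}\big[(\eta_sG_s)\bar u_s+R_s\big].$$
These formulas define both vectors on the whole probability space.

Regard $G_s$ as a test function with values in the Hilbert space of Hilbert–Schmidt operators. By (13), its oscillation is at most $2Ko_{s+1}$. Since $\|\bar u_s\|\le\rho$, inequality (16) gives
$$\|E_t\|_p\le C\big(K\kappa\rho^2+(K\rho)^{1+\alpha}\big)\sum_so_s\le C\kappa^2\rho^{1+\alpha}\sum_so_s.$$
Lemma A.1 yields (18).

Revealing players individually again, we have
$$N\langle Z_t\rangle=v_0+\sum_{s<t}\int\operatorname{Var}_{Q_s(x,m_s+\bar u_s)}(\psi_{s+1})\,\mu_s^N(dx).$$
Replacing $m_s+\bar u_s$ by $m_s$ changes each variance by at most $4K\rho\,o_{s+1}^2$. To see this, apply (7) to $\psi_{s+1}-Q_s\psi_{s+1}(x)$ and to its squared norm. By (16), then replacing $\mu_s^N$ by $\mu_s$ costs at most $C\kappa\rho\,o_{s+1}^2$ in $L^p$. Lemma A.1 therefore gives
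$$\|N\langle Z_t\rangle-B_t^2\|_p\le C\kappa^3\rho\,b_t^2.$$
This proves the first part of (17) and shows that $\|\langle Z_t\rangle^{1/2}\|_p\le Cb_t/\sqrt N$.

Every martingale difference has norm at most $\max_so_s/N\le6\kappa b_t/N$. Since $\kappa\sqrt{p/N}\le\kappa\rho\le1$, inequality (9) proves the second part. □

### A.5 THE CRITERION AND ITS CONVERSE

*Proof of Theorem 4.2.* We prove both parts with $b_H$ in place of $B$, and then identify the two. The constants $p_0$ and $C_1$ depend only on those in Lemma A.2. The constant $C_0$ is chosen sufficiently large afterwards.

**Part (a).** Take $p=4$ and $\rho=2b/\sqrt N$. From $N\ge N_0(b)$ we get $\Lambda(b)\rho^\alpha\le2/C_0$. In particular, $\rho<1$ and $\kappa^3\rho\le2/C_0$, so Lemma A.2 applies. It suffices to prove
$$B_t^2+N\|m_t-\ell_t\|^2\le b^2\qquad(0\le t\le H).\tag{19}$$

Suppose $t$ is the first time at which (19) fails. Put $\zeta=\ell_t-m_t$ and $Y=(B_t^2/N+\|\zeta\|^2)^{1/2}$. Then
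$$b_{t-1}\le b<Y\sqrt N,\qquad b_t\le Y\sqrt N.$$
Since $Z_t$ is centered, (17) gives
$$\mathbb E\|Z_t-\zeta\|^2\ge(1-C\kappa^3\rho)Y^2\ge Y^2/2,\qquad \|Z_t-\zeta\|_4\le CY.$$
By Paley–Zygmund, there is a universal $p_0>0$ such that
$$\mathbb P\{\|Z_t-\zeta\|\ge Y/2\}\ge3p_0.$$

Because $\rho\sqrt N=2b$, inequality (18) gives
$$\|E_t\|_4\le CY\Lambda(b)\rho^\alpha\le CY/C_0.$$
For large $C_0$, this implies $\mathbb P\{\|E_t\|>Y/4\}\le p_0$.

Consider the event that $\|m_s^N-\ell_s\|\le b/(4\sqrt N)$ for every $s\le t$. In either the passive or the stopped population, this event and (19) at earlier times force $\sigma\ge t$. It therefore has the same probability in both populations, which is at least $1-p_0$ by (3).

With probability at least $p_0$, this event occurs together with $\|Z_t-\zeta\|\ge Y/2$ and $\|E_t\|\le Y/4$. On the intersection,
$$\frac b{4\sqrt N}\ge\|m_t^N-\ell_t\|=\|Z_t+E_t-\zeta\|\ge\frac Y4>\frac b{4\sqrt N},$$
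a contradiction. This proves (19).

If (3) holds with an independent run in place of $\ell$, Fubini's theorem supplies a realization of that run for which (3) holds with a deterministic center.

**Part (b).** Take $\rho=C_1b\sqrt{p/N}$ with $C_1\ge2$. Then $\Lambda(b)\rho^\alpha\le C_1/C_0$, so Lemma A.2 applies and gives
$$\|Z_t+E_t\|_p\le\big(C/C_1+CC_1/C_0\big)\rho\le\rho/e.$$
Here we choose $C_1$ large first and $C_0$ afterwards. On $\{\sigma=t\}$ we have $\|Z_t+E_t\|>\rho$. Markov's inequality gives $\mathbb P\{\sigma=t\}\le e^{-p}$, and summing over $t$ proves (4).

For (5), apply Markov's inequality to (16) for each $t$ and each $f\in\mathcal F$. The passive and stopped populations coincide on $\{\sigma=\infty\}$, so a union bound completes the proof.

**Identification of $B$.** Use the argument of part (b) with $b=b_H$ and $p=4\log N$, and let $N\to\infty$. Since $\alpha>0$, Lemma A.2 gives
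$$N\,\mathbb E\|Z_t\|^2\to B_t^2,\qquad\sqrt N\,\|E_t\|_2\to0.$$
The deviation $u_t$ of the passive run equals $Z_t+E_t$ outside an event of probability at most $(H+1)N^{-4}$. Since $\|u_t\|\le2$ and $\|Z_t+E_t\|_4\le1$, that event contributes $O(N^{-2})$ to either second moment. Hence $N\,\mathbb E\|u_t\|^2\to B_t^2$, and $B=b_H$. □

### A.6 SUBSTITUTION AND NASH TRANSFER

*Proof of Proposition 4.3.* Keep $\rho=C_1b\sqrt{p/N}$. For large $C_0$ we have $2/N\le\rho$ and $2K\rho\le1$.

Add an auxiliary player $0$ who follows $\pi$. Let $m'_t$ be the mean feature of players $0,2,\ldots,N$, and let $m''_t$ be that of players $1,2,\ldots,N$. Then $\|m'_t-m''_t\|\le2/N$. In each run, let $\sigma$ be the first time at which $\|m'_t-m_t\|>\rho$. Define three laws for the $n$ runs.

- Under $\mathsf R$, players $1,\ldots,N$ move using $m''_t$, and player $0$ uses $m'_t$. Removing player $0$ leaves the real experiment.
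- Under $\mathsf I$, players $0,2,\ldots,N$ use $m'_t$, and player $1$ uses $m_t$. The former form a passive run, and player $1$ produces an ideal trajectory.
- Under $\mathsf S$, each run follows the rule of $\mathsf R$ at times $t<\sigma$ and the rule of $\mathsf I$ afterwards.

The initial laws and action rules are the same in all three. By (8) and the chain rule,
$$\mathrm{KL}(\mathsf S\|\mathsf I)\le nH\big[N\cdot4K^2(2/N)^2+4K^2(2\rho)^2\big]\le CnHK^2\rho^2.$$

Let $\mathcal E$ be the event that some run has $\sigma\le H$. The laws $\mathsf R$ and $\mathsf S$ can be coupled to agree outside $\mathcal E$. Therefore
$$\mathrm{TV}(\mathsf R,\mathsf I)\le\mathsf S(\mathcal E)+\mathrm{TV}(\mathsf S,\mathsf I)\le\mathsf I(\mathcal E)+2\,\mathrm{TV}(\mathsf S,\mathsf I).$$
Equation (4) and Pinsker's inequality give (6).

This argument allows player $1$ to observe players $2,\ldots,N$. Under $\mathsf I$ those players are unaffected by player $1$, so their histories serve only as external randomization. Every such strategy thus becomes a randomized history-dependent policy against $\Gamma_M(\pi)$. Conversely, every history-dependent policy is available in the finite game. With $n=1$, the value of each strategy, including $\pi$, changes by at most $\Delta_1$. Taking suprema proves the last assertion. □

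### A.7 CALIBRATION AND AUDIT RISK

*Proof of Theorem 4.4.* By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant (13), an empirical distribution function based on $k$ samples has uniform error greater than $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$. Call stage $j$ *accurate* if the error for its distances is at most $p_0/4$. Stage $j$ is inaccurate with probability at most $\delta/(4j^2)$. All stages are therefore accurate with probability at least $1-\delta/2$.

At an accurate stage, the distance between two fresh runs exceeds $\widehat r$ with probability at most $3p_0/4$. Since $\widehat r\le b/(4\sqrt N)$, Theorem 4.2(a) gives $B\le b$ if the algorithm returns at that stage.

Put $p=\max\{4,\log(8(H+1)/p_0)\}$ and $\bar b=8C_1B\sqrt p$. If $N\ge pN_0(B)$, equation (4) shows that two runs differ by more than $2C_1B\sqrt{p/N}$ with probability at most $p_0/4$. An accurate stage of such a size therefore has $b\le\bar b$.

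Since $N_0(b)/b^2$ is nondecreasing, $N_0(\bar b)\ge pN_0(B)$. Hence every accurate stage with $N\ge N_0(\bar b)$ returns. A return at a stage with $N<N_0(\bar b)$ also has $b\le\bar b$, because $N_0(b)\le N$.

When all stages are accurate, the largest population is thus at most
$$2N_0(\bar b)\le2(\bar b/B)^{2+4/\alpha}N_0(B)\le F_HN_0(B).$$
Summing the sample counts gives the stated number of runs. By Borel–Cantelli, all sufficiently late stages are accurate almost surely, which proves termination.

For (a), use a fresh run with
$$p=\max\{4,\log(2(H+1)(1+|\mathcal F|)/\delta)\},\qquad N=\lceil p(N_0(b)+C\kappa^2b^2/\gamma^2)\rceil.$$
Given $B\le b$, equation (5) yields $d(\mu^N,\mu)\le\gamma/3$ except with probability $\delta/2$. Report $d(L,\mu^N)$.

For (b), take
$$p=\max\{4,\log(20n(H+1))\},\qquad N=\lceil p(N_0(b)+CnK^2Hb^2)\rceil.$$
Then $\Delta_n\le0.1$. Run the given audit with imitated trajectories, leaving any frozen probes unchanged. By Proposition 4.3, it returns the correct verdict with probability at least $0.8$. The majority of $O(\log(2/\delta))$ independent repetitions is correct except with probability $\delta/2$.

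In both parts, substituting $b\le\bar b$ gives the population bound. Adding the calibration failure probability gives total risk at most $\delta$. □
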